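\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}[property]{Lemma}
\newtheorem{definition}[property]{Definition}

\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\PGL}{\mathrm{PGL}_2(\Zset)}
\newcommand{\rel}{{\upharpoonright}}
\newcommand{\ext}[1]{\overline{#1}}

\title{Classification of the Bayesian extensions of projective Boolean algebras; application to Deterministic Bayesian Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
$x\wedge[\neg x][x]y=x\wedge y$ \ --- \ \emph{Suppose twice, and the fact comes back.}
\end{center}

\begin{abstract}
Dambreville has embedded every Boolean algebra of events into a Bayesian extension, which is closed under an operator representing conditional probability. We ask whether the algebra of events can be recovered from this extension. We answer the question for projective Boolean algebras, which include all finite and countable ones. All finite algebras with at least four atoms have the same extension. An infinite algebra has the same extension as the free algebra of its cardinality if and only if it is projective. The algebra with three atoms is exceptional: its extension is infinite, comes from no other algebra, and has automorphism group $\PGL$. Thus the finite and countable Boolean algebras have exactly five extensions up to isomorphism. The last part shows that all infinite extensions validate the same propositions of Deterministic Bayesian Logic, and that logical independence has no cycles among their nontrivial elements.
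\end{abstract}

\section{Introduction}
Lewis~\cite{lewis} showed that, trivial cases apart, no operation on a space of events represents conditioning for all probabilities at once. A way out, which goes back to van Fraassen~\cite{vf}, is to enlarge the space: the original events are kept as \emph{facts}, and the conditionals are new elements. Dambreville~\cite{dam07,dam} has done this for arbitrary Boolean algebras. His \emph{Bayesian algebras} are the Boolean algebras with a binary operator $[x]y$, read ``if $x$ then $y$'', subject to four axioms:\footnote{The first axiom is printed with ``automorphism'' in~\cite{dam}. An endomorphism is meant, since $[x]x=[x]1$ for $x\neq0$.}
\begin{description}
\item[Bool:] $y\mapsto[x]y$ is a Boolean endomorphism,
\item[Def:] $[x]y=1$ whenever $0\ne x\le y$,
\item[Inf:] $x\wedge[x]y=x\wedge y$,
\item[Ind:] $[x][x]y=[\neg x][x]y=[x]y$.
\end{description}
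For each Boolean algebra $B$, he constructs a Bayesian algebra $\ext B$ generated by $B$. His main theorem states that each probability on $B$ extends to a probability $P$ on $\ext B$ with $P(x\wedge y)=P(x)P([x]y)$. In this paper, the \emph{Bayesian extension} of $B$ always means this particular algebra $\ext B$.

The approach rests on a distinction between facts and conditionals, and so it raises a question: \emph{does the extension remember which elements were the facts, or at least how many facts there were?} Our main theorem gives the answer for projective algebras. Recall that a Boolean algebra is \emph{projective} if it is a retract of a free Boolean algebra, and that every finite or countable Boolean algebra is projective~\cite{kop}.

\begin{theorem}[Isomorphisms between Bayesian extensions]\label{th:main}
Let $B$ and $B'$ be Boolean algebras with $0\neq1$, and assume that $B$ is projective. The Bayesian algebras $\ext B$ and $\ext{B'}$ are isomorphic if and only if one of the following holds:
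\begin{itemize}
\item $B$ and $B'$ are finite, with the same number $n\le3$ of atoms,
\item $B$ and $B'$ are finite, and each has at least four atoms,
\item $B$ and $B'$ are infinite of the same cardinality, and $B'$ is projective.
\end{itemize}
In particular, the finite and countable Boolean algebras have exactly five Bayesian extensions up to isomorphism. Moreover, if $B$ is finite with three atoms, the automorphism group of $\ext B$ is isomorphic to $\PGL$.
\end{theorem}

We know of no earlier work on the isomorphisms or automorphisms of these extensions. The closest structural result on conditionals points the other way. The algebra of non-nested conditionals of Flaminio, Godo and Hosni has $n!$ atoms when the finite algebra of events has $n$ atoms, so it determines that algebra~\cite[Section~4]{fgh}. A collapse of finite ranks is known for the free algebras of J\'onsson and Tarski~\cite{jt}, whose axioms provide a bijective pairing. There the collapse has no exception, whereas here the extension of three atoms is already infinite and yet escapes it.

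Several classical ideas enter the proof. The stepwise free completion is modelled on Hall's free planes~\cite{hall}, and each step is analysed on a Bass--Serre tree~\cite{serre}. The case of three atoms is a reduction in the style of Nielsen~\cite{ls}. The uncountable case combines the description of projective algebras by Haydon and Koppelberg~\cite{haydon,kop} with an Eilenberg swindle. It is an analogue of \v{S}\v{c}epin's theorem that a projective algebra becomes free after a free product with a large free algebra (see~\cite{kop}).

\paragraph{Four cases or five.}
The simplest instance of the collapse can be seen by hand.

\begin{property}\label{p:five}
In a Bayesian algebra, two elements $p,q$ generate the same Bayesian subalgebra as the five disjoint elements $p$ and $\neg p\wedge\pm q\wedge\pm[p]q$, where $\pm$ is an optional negation.
\end{property}
\begin{proof}
The five elements are terms in $p,q$. Conversely, $r=\neg p\wedge q$ and $s=\neg p\wedge[p]q$ are joins of them. If $p\neq1$, the axioms give $[\neg p]s=[\neg p][p]q=[p]q$, whence $q=r\vee(p\wedge[\neg p]s)$. The case $p=1$ has to be excluded from the statement, since the four other elements then vanish.
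\end{proof}

When $p,q$ are the free generators of $B$, we shall see that these five elements satisfy no relation beyond forming a partition. They may therefore serve as the elementary facts just as well as the four atoms of $B$.

Section~\ref{s:proof} proves theorem~\ref{th:main}, by means of an intrinsic notion of basis for a Bayesian algebra. Section~\ref{s:logic} draws consequences for the associated logic, and section~\ref{s:concl} concludes.

\section{Proof of the main theorem}\label{s:proof}
Sections~\ref{s:partial} and~\ref{s:bases} set up the tools. The finite algebras are treated in section~\ref{s:finite} and the infinite ones in section~\ref{s:general}. Section~\ref{s:main} assembles the results.

\paragraph{Conventions.}
\begin{itemize}
\item Boolean algebras have $0\ne1$. An element is \emph{proper} if it is neither $0$ nor $1$. Morphisms and subalgebras are Boolean, unless they are called Bayesian.
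\item $B\rel x$ is the algebra of the elements of $B$ below $x$, and $\Fr(I)$ is the free Boolean algebra on $I$. The free product $K\otimes L$ is generated by independent copies of $K$ and $L$.
\item A \emph{point} of $B$ is a morphism $B\to\{0,1\}$. By Stone duality, a morphism is injective if every point of its source comes from a point of its target. Also, an element lies in a subalgebra if it separates no two points that agree on this subalgebra.
\item For a group $G$, a \emph{$G$-algebra} is a Boolean algebra on which $G$ acts by automorphisms. The $G$-algebras are equationally defined, so they can be given by generators and relations.
\end{itemize}

\subsection{Partial Bayesian algebras}\label{s:partial}
\subsubsection{Mirrors}
\begin{definition}[cut, mirror]
A \emph{cut} of a Boolean algebra $A$ is a pair $\{x,\neg x\}$ with $x$ proper. It is named by either of its members, and $\Cut(A)$ is the set of cuts. A \emph{mirror} at this cut is an automorphism $T$ of $A$ such that $T^2=\mathrm{id}$ and $Tx=\neg x$.
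\end{definition}

Mirrors appear in the construction of~\cite{dam} as transpositions of pairs. They describe every Bayesian algebra.

\begin{property}\label{p:mirror}
The Bayesian operators on a Boolean algebra $E$ correspond bijectively to the choices of one mirror $T_x=T_{\neg x}$ at each cut. The correspondence is given by $[0]y=[1]y=y$ and, for $x$ proper, by
\begin{equation}\label{e:mirror}
T_xy=(\neg x\wedge[x]y)\vee(x\wedge[\neg x]y),\qquad
[x]y=(x\wedge y)\vee T_x(x\wedge y).
\end{equation}
\end{property}
\begin{proof}
Assume the axioms. Inf gives $[1]y=y$, and Ind then gives $[0]y=y$. Let $x$ be proper, so that $[x]x=1$ and $[\neg x]x=0$. The first formula defines a morphism $T_x$ with $T_xx=\neg x$. By Ind, $[x]T_xy=[\neg x]y$ and $[\neg x]T_xy=[x]y$, so $T_xT_xy=y$ by Inf. Finally $T_x(x\wedge y)=\neg x\wedge[x]y$, which gives the second formula.

Conversely, let mirrors be given. The second formula defines a morphism $[x]$ which sends $x$ to $1$, preserves the part of an element below $x$, and retracts $E$ onto the $T_x$-invariant elements. Since $T_x=T_{\neg x}$, the axioms and the first formula follow.
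\end{proof}

In particular, $\{0,x,\neg x,1\}$ is always a Bayesian subalgebra. If a proper element $x$ is an atom, then so is $T_xx=\neg x$. Hence a Bayesian algebra with more than four elements is atomless.

\subsubsection{Free adjunction of a mirror}
\begin{definition}[stage]
A \emph{stage} $(A,S)$ is a Boolean algebra $A$ with a set $S\subset\Cut(A)$ and a mirror $T_s$ at each $s\in S$. It is a \emph{substage} of $(A',S')$ if $A$ is a subalgebra of $A'$, $S\subset S'$, and its mirrors are restrictions of those of $A'$.
\end{definition}

Let $G_S$ be the free product of groups $\{1,t_s\}$ of order two, for $s\in S$. A stage is a $G_S$-algebra, with $t_s$ acting as $T_s$.

\begin{definition}
For $x\in\Cut(A)\setminus S$, let $A*x$ be the $G_{S\cup\{x\}}$-algebra presented by the $G_S$-algebra $A$ and the single further relation $t_xx=\neg x$.
\end{definition}

Write $H=G_S$, $t=t_x$ and $\Gamma=H*\{1,t\}$. As a Boolean algebra, $A*x$ is generated by the translates $gA$, $g\in\Gamma$, subject to the translates of the defining relations. A morphism $f:A*x\to C$ therefore amounts to a family of morphisms $f_g:A\to C$, $f_g(a)=f(ga)$, such that
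\begin{equation}\label{e:label}
f_{gh}=f_g\circ h\quad(h\in H),\qquad f_{gt}(x)=\neg f_g(x).
\end{equation}
Consider the graph whose vertices are the cosets $gH$, with an edge $\{g,gt\}$ joining $gH$ to $gtH$. It is a tree, by the normal form in free products. By the first condition, the family is given on each vertex by one morphism, chosen freely at any one representative. The second condition is one constraint for each edge. We call such a family a \emph{labelling} of the tree.

\begin{property}\label{p:label}
For every $e\in C$, some morphism $A\to C$ sends $x$ to $e$. Consequently, every labelling of a nonempty subtree extends to the whole tree.
\end{property}
\begin{proof}
Take points $p,q$ with $p(x)=1$ and $q(x)=0$, and use the morphism $a\mapsto(p(a)\wedge e)\vee(q(a)\wedge\neg e)$. Then label the remaining vertices by increasing distance from the subtree. Each of them is joined to the previous ones by just one edge.
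\end{proof}

\begin{lemma}\label{l:tree}
Let $(A,S)$ be a substage of $(A',S')$, and let $x\in\Cut(A)\setminus S'$.
\begin{enumerate}[(a)]
\item The natural morphisms $A'\to A'*x$ and $A*x\to A'*x$ are injective, and their images intersect in $A$.
\item If $y$ and $t_xy$ both belong to $A\subset A*x$, then $y\in\{0,x,\neg x,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $G_{S\cup\{x\}}\cap G_{S'}=G_S$, the tree of $A*x$ is a subtree of the tree of $A'*x$. Let $f$ be a point of $A*x$ and let $q$ be a point of $A'$ extending $f_1$. For one representative $g$ of each vertex of the subtree, extend $f_g$ to a point of $A'$, using $q$ for $g=1$. This labels the subtree, because the edge constraints involve only $A$. Property~\ref{p:label} then gives a point of $A'*x$ which induces both $f$ and $q$.

Every $f$ occurs in such a pair, and so does every $q$, by property~\ref{p:label}. Thus both morphisms are injective. Two points of $A'$ that agree on $A$ can be paired with the same $f$. An element of both images does not separate them, so it lies in $A$.

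(b) Any two points $p,p'$ of $A$ with $p(x)\ne p'(x)$ occur as $f_1,f_t$ in a labelling. Hence $p'(y)=p(t_xy)$. Fixing $p$ and varying $p'$ shows that $y$ is constant on each side of the cut.
\end{proof}

In particular, $(A*x,S\cup\{x\})$ is a stage, with $(A,S)$ as a substage.

\subsection{Bases}\label{s:bases}
\subsubsection{Definition}
Let $B$ be a subalgebra of a Bayesian algebra $E$. For $S\subset\Cut(E)$, let $B^S$ be the least subalgebra that contains $B$ and is invariant under $T_s$ for all $s\in S$.

\begin{definition}[derivation]
A \emph{derivation} from $B$ is a well-ordered sequence $(x_\alpha)_{\alpha<\lambda}$ of distinct cuts such that $x_\alpha\in B_\alpha$, where
\[
S_\alpha=\{x_\beta:\beta<\alpha\},\qquad B_\alpha=B^{S_\alpha}\qquad(\alpha\le\lambda).
\]
Its step $\alpha$ is \emph{free} if the natural surjection $B_\alpha*x_\alpha\to B_{\alpha+1}$ is injective. The derivation \emph{ends at} the stage $(B_\lambda,S_\lambda)$. It is \emph{complete} if $S_\lambda=\Cut(B_\lambda)$.
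\end{definition}

Every derivation can be prolonged to a complete one. A complete derivation ends at the Bayesian subalgebra generated by $B$.

\begin{definition}[basis]
$B$ is \emph{generic} if all steps of all derivations from $B$ are free. It is a \emph{basis} of $E$ if it is generic and generates $E$ as a Bayesian algebra.
\end{definition}

It suffices to test finite derivations. Indeed, by induction on $\alpha$, any finitely many members of $B_\alpha$ and $S_\alpha$ belong to the last stage $(A,S)$ of a finite derivation extracted from $(x_\beta)_{\beta<\alpha}$. Hence each element of $B_\alpha*x_\alpha$ comes from $A*x_\alpha$, for such a stage containing $x_\alpha$.

The next lemma says that the order in which the cuts are treated is irrelevant.

\begin{lemma}\label{l:order}
If all steps of one complete derivation from $B$ are free, then $B$ is generic.
\end{lemma}
\begin{proof}
The given derivation $(x_\alpha)$ well-orders all cuts that can occur in a derivation from $B$. We prove that a finite derivation $s_1,\dots,s_n$ has free steps, by induction on its number of inversions for this order. Put $A_i=B^{\{s_1,\dots,s_i\}}$. If $s_1,\dots,s_{i-1}$ all precede $s_i=x_\alpha$, then $(A_{i-1},\{s_1,\dots,s_{i-1}\})$ is a substage of $(B_\alpha,S_\alpha)$. In that case lemma~\ref{l:tree} gives
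\begin{equation}\label{e:order}
A_i=A_{i-1}*s_i,\qquad A_i\cap B_\alpha=A_{i-1}.
\end{equation}
This settles the case without inversions.

Otherwise, let $i$ be least such that $s_{i+1}$ precedes $s_i=x_\alpha$. Then \eqref{e:order} holds, and $s_{i+1}\in A_i\cap B_\alpha=A_{i-1}$. Exchanging $s_i$ and $s_{i+1}$ thus gives a derivation with fewer inversions, whose steps are free. It follows that the original steps other than $i$ and $i+1$ are free, and that $A_{i+1}$ is presented over $A_{i-1}$ by the two relations $t_ss=\neg s$, $s\in\{s_i,s_{i+1}\}$. Step $i$ is free by~\eqref{e:order}. Step $i+1$ is free because $(A_{i-1}*s_i)*s_{i+1}$ has the same presentation.
\end{proof}

\begin{property}[existence and uniqueness]\label{p:exist}
Every Boolean algebra $B$ is a basis of a Bayesian algebra of cardinality at most $\max(|B|,\aleph_0)$. Every isomorphism from a basis of $E$ to a basis of $E'$ extends uniquely to a Bayesian isomorphism $E\to E'$.
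\end{property}
\begin{proof}
Start from $(B,\emptyset)$, iterate $A\mapsto A*x$, and take unions at limits. Proceed in $\omega$ rounds, each of which treats all cuts that are present and have no mirror when it begins. No round exceeds the stated cardinality. The union is a Bayesian algebra by property~\ref{p:mirror}, and $B$ is a basis by lemma~\ref{l:order}.

For the second assertion, follow a complete derivation from the first basis. An isomorphism of stages extends across each step, since that step and its image are both free. The image derivation is complete, so it ends at $E'$. The extension is unique because a basis generates.
\end{proof}

\begin{property}\label{p:dam}
$B$ is a basis of Dambreville's algebra $\ext B$.
\end{property}

The proof, which recalls his construction, is in appendix~\ref{a:dam}. By the last two properties, \emph{$\ext B\cong\ext{B'}$ if and only if $\ext B$ has a basis isomorphic to $B'$.}

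\subsubsection{Properties}
\begin{property}\label{p:sub}
A subalgebra of a generic subalgebra is generic. A directed union of generic subalgebras is generic.
\end{property}
\begin{proof}
A derivation from $C\subset B$ is a derivation from $B$, and lemma~\ref{l:tree} passes freeness down to $C$. A finite derivation from a directed union is a derivation from all sufficiently large members. A failure of freeness involves finitely many elements, so it would occur over one of them.
\end{proof}

\begin{lemma}\label{l:closure}
Let $(x_\alpha)_{\alpha<\lambda}$ be a complete derivation from a basis $B$, and let $\gamma\le\lambda$. Let $(C,R)$ be a substage of $(B_\gamma,S_\gamma)$ such that $R=\Cut(C)\cap S_\gamma$. Then the Bayesian subalgebra generated by $C$ intersects $B_\gamma$ in $C$. If $R$ is empty, then $C$ is generic.
\end{lemma}
\begin{proof}
Define substages $(C_\alpha,R_\alpha)$ of $(B_\alpha,S_\alpha)$ for $\gamma\le\alpha\le\lambda$, starting from $(C,R)$ and taking unions at limits. If $x_\alpha\in C_\alpha$, put $R_{\alpha+1}=R_\alpha\cup\{x_\alpha\}$ and $C_{\alpha+1}=C_\alpha^{R_{\alpha+1}}$. Otherwise change nothing. By lemma~\ref{l:tree}, the steps taken are free and $C_{\alpha+1}\cap B_\alpha=C_\alpha$. Induction gives $C_\lambda\cap B_\alpha=C_\alpha$ for all $\alpha\ge\gamma$.

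A cut $x_\alpha$ of $C_\lambda$ thus lies in $C_{\max(\alpha,\gamma)}$, and so belongs to $R_\lambda$. Hence $C_\lambda$ is the Bayesian subalgebra generated by $C$, and $C_\lambda\cap B_\gamma=C$. If $R$ is empty, the steps taken form a complete derivation from $C$, and lemma~\ref{l:order} applies.
\end{proof}

\begin{property}[change of basis]\label{p:change}
Let $B$ be a basis of $E$ and let $B'$ be a subalgebra of $E$. If a derivation from $B'$ with free steps ends at the same stage as some derivation from $B$, then $B'$ is a basis of $E$.
\end{property}
\begin{proof}
Complete the derivation from $B$, append the same steps to the derivation from $B'$, and apply lemma~\ref{l:order}.
\end{proof}

\begin{property}[moving a factor across a cut]\label{p:move}
Let $B$ be a basis of $E$, let $x\in B$ be proper, and suppose $B\rel x=K\otimes L$. Then $E$ has a basis $B'$ which contains $x$ and satisfies
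\[
B'\rel x=K,\qquad B'\rel\neg x=(T_xL)\otimes(B\rel\neg x).
\]
\end{property}
\begin{proof}
For the first step of a derivation, the tree is a single edge. By~\eqref{e:label}, a first step at $x$ from an algebra $C$ is therefore free exactly when $T_x(C\rel x)$ and $C\rel\neg x$ are independent in $E\rel\neg x$. Taking $C=B$ shows that $T_xK$, $T_xL$ and $B\rel\neg x$ are jointly independent. So the formulas define a subalgebra $B'$, and the first step at $x$ from $B'$ is free. Since $(B')^{\{x\}}=B^{\{x\}}$, property~\ref{p:change} applies.
\end{proof}

For $B=\Fr(\{p,q\})$, $x=p$ and $K=\{0,p\}$, the atoms of $B'$ are the five elements of property~\ref{p:five}.

\subsection{Finite case}\label{s:finite}
\subsubsection{Four atoms or more}
\begin{property}\label{p:finite}
All finite Boolean algebras with at least four atoms have isomorphic Bayesian extensions.
\end{property}
\begin{proof}
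Write $n\sim n'$ if the algebras with $n$ and $n'$ atoms have isomorphic extensions. Property~\ref{p:move} gives
\[
kl+m\sim k+lm\qquad\text{for all }k,l,m\ge1.
\]
Every $n\ge5$ other than $6$ has the form $2k+m$ with $m\in\{1,2\}$ and $k>m$. Then $n\sim k+2m$, and $4\le k+2m<n$. The choice $(k,l,m)=(1,3,3)$ gives $6\sim10$, and the preceding reduction gives $10\sim8\sim7\sim5\sim4$. By induction, $n\sim4$ for all $n\ge4$.
\end{proof}

\subsubsection{Three atoms}
\begin{definition}[triad, flip]
A \emph{triad} of a Bayesian algebra is a finite subalgebra with three atoms $a,b,c$. Its \emph{flip} at $a$ is the triad with atoms $\neg a,\ T_ab,\ T_ac$.
\end{definition}

Flipping the new triad at $\neg a$ restores the old one, so both generate the same Bayesian subalgebra. A flip of a basis is a basis, by property~\ref{p:move} with $x=\neg a$ and $K=\{0,x\}$.

\begin{lemma}[reduction]\label{l:nielsen}
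Let $B$ be any basis of $E$. If a triad $C$ generates $E$, then $B$ is a triad, and is obtained from $C$ by finitely many flips.
\end{lemma}
\begin{proof}
Fix a complete derivation $(x_\alpha)$ from $B$. Let $\gamma$ be least such that $B_\gamma$ contains a triad obtained from $C$ by flips, and rename this triad $C$. If $\gamma=0$, lemma~\ref{l:closure} gives $B=C$, as required. Suppose $\gamma>0$. Since $C$ is finite, $\gamma=\alpha+1$ for some $\alpha$. All cuts in $S_\gamma$ lie in $B_\alpha$.

If no cut of $C$ belonged to $S_\gamma$, lemma~\ref{l:closure} would give $B_\gamma=C$. This is impossible, since a finite algebra with a mirror has an even number of atoms. So we can name the atoms $a,b,c$ of $C$ in such a way that $a\in S_\gamma$. The algebra $D=C^{\{a\}}$ has the four atoms $b,c,T_ab,T_ac$, and $(D,\{a\})$ is a substage of $(B_\gamma,S_\gamma)$.

We claim that $D\cap B_\alpha$ contains some $y\notin\{0,a,\neg a,1\}$. If $D$ has a second cut in $S_\gamma$, that cut provides $y$. Otherwise lemma~\ref{l:closure} gives $B_\gamma=D$, so that $S_\gamma=\{a\}$, $\alpha=0$ and $B^{\{a\}}=D$. As $\{0,a,\neg a,1\}$ is $T_a$-invariant, $B$ must then contain such a $y$.

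The element $y$ separates $b$ from $c$, or it separates $T_ab$ from $T_ac$. Since $a,y\in B_\alpha$, the algebra $B_\alpha$ contains $C$ or its flip at $a$. This contradicts the choice of $\gamma$.
\end{proof}

\begin{property}\label{p:three}
Let $B$ be finite with three atoms. All bases of $\ext B$ are triads. With the flips as edges, they form a tree in which every vertex has degree three. The group of Bayesian automorphisms of $\ext B$ is isomorphic to $\PGL$.
\end{property}
\begin{proof}
By lemma~\ref{l:nielsen}, all bases are triads and the graph is connected. Consider a sequence $C_0,\dots,C_n$, $n\ge1$, in which $C_i$ is the flip of $C_{i-1}$ at $a_i$, and no flip undoes the previous one. The atoms of $C_i$ are $\neg a_i$ and two elements strictly below $a_i$. Since $a_{i+1}\neq\neg a_i$, we have $a_1>a_2>\dots>a_n$. So $C_n$ has an atom strictly below the atom $a_1$ of $C_0$, and $C_n\ne C_0$. The graph is therefore a tree of degree three.

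The automorphism group acts on this tree. By property~\ref{p:exist}, it is simply transitive on the bases with ordered atoms. In particular, it is transitive on the pairs formed by a vertex and an incident edge. Let $a,b,c$ be the atoms of $B$. The stabilizer of $B$ is the symmetric group $\mathfrak S_3$. The stabilizer of the unoriented edge given by the flip at $a$ has order four. It is generated by
\[
\sigma:(a,b,c)\mapsto(a,c,b),\qquad
\nu:(a,b,c)\mapsto(\neg a,T_ab,T_ac).
\]
Both maps fix the cut $a$, so they commute with $T_a$. This gives $\sigma^2=\nu^2=1$ and $\sigma\nu=\nu\sigma$. The two stabilizers intersect in $\{1,\sigma\}$.

On the barycentric subdivision of the tree, a single edge is a fundamental domain. A group with such an action is the amalgam of the stabilizers of the two ends over the stabilizer of the edge~\cite[I.4.1]{serre}. Here this amalgam is
\[
\mathfrak S_3*_{\Zset/2}(\Zset/2\times\Zset/2).
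\]
It is the classical decomposition of $\PGL$, obtained in the same way from the triangle $\{0,1,\infty\}$ and the edge $\{0,\infty\}$ of the Farey tessellation.
\end{proof}

By contrast, the extension of four atoms has a basis with $n$ atoms for every $n\ge4$. Its automorphism group therefore contains every finite group.

\subsection{General case}\label{s:general}
\subsubsection{Countable algebras}
\begin{property}\label{p:count}
If $B$ is countably infinite, then $\ext B$ has a basis isomorphic to $\Fr(\Nset)$.
\end{property}
\begin{proof}
Let $\mathcal F$ be the set of finite subalgebras of $\ext B$ that are contained in some infinite basis. Let $C\in\mathcal F$, and let $B'\supset C$ be an infinite basis. We can enlarge $C$ within $\mathcal F$ in two ways.

First, any given element of $\ext B$ is generated by finitely many elements of $B'$, and these can be added to $C$.

Second, all atoms of $C$ can be split. Some atom $c$ of $C$ has $B'\rel c$ infinite, so there are $0<y<x<c$ in $B'$. Apply property~\ref{p:move} with $K=\{0,x\}$ and $L=B'\rel x$. The new basis is infinite. It contains $x$ and $B'\rel\neg x$, hence $C$. It also contains $T_xy$, which splits every nonzero element of $B'\rel\neg x$. Every atom of $C$ meets $\neg x$, so adding $T_xy$ splits them all.

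As $\ext B$ is countable, alternating these two operations yields a chain in $\mathcal F$ whose union is atomless and generates $\ext B$. This union is a basis by property~\ref{p:sub}. Being countable and atomless, it is isomorphic to $\Fr(\Nset)$.
\end{proof}

\subsubsection{Projective algebras}
Let $(A,S)$ be a stage and let $Z=(z_i)_{i\in I}$ be a family in $A$. Denote by $A\langle Z\rangle$ the $G_S$-algebra presented over $A$ by new generators $u_i$ and the relations $u_i\le z_i$. For a plain Boolean algebra, $S$ is taken empty. In that case, $A\langle Z\rangle=A\otimes\Fr(I)$ if all $z_i$ equal $1$. The main lemma says that the Bayesian extension forgets the bounds $z_i$.

\begin{lemma}[Main lemma]\label{l:main}
Let $A$ be an infinite Boolean algebra and let $Z=(z_i)_{i\in I}$ be an infinite family of nonzero elements of $A$. Let $E'$ have basis $A\langle Z\rangle$, and let $E$ be the Bayesian subalgebra generated by $A$. Then each basis $C$ of $E$ is contained in a basis of $E'$ of the form $C\otimes\Fr(I)$.
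\end{lemma}

The proof is in appendix~\ref{a:main}.

\begin{property}\label{p:proj}
If $B$ is projective of infinite cardinality $\kappa$, then $\ext B$ has a basis isomorphic to $\Fr(\kappa)$.
\end{property}
\begin{proof}
By property~\ref{p:count}, we may assume $\kappa$ uncountable. A subalgebra $A\subset A'$ is \emph{relatively complete} if below each element of $A'$ there is a greatest element of $A$. We use the theorem of Haydon and Koppelberg~\cite{haydon,kop}: \emph{a projective Boolean algebra is the union of a continuous well-ordered chain starting from $\{0,1\}$, in which each algebra is relatively complete in its successor, and the successor is generated over it by one element.} (The form with countably generated successors is equivalent, since adjoining one element preserves relative completeness.)

Consider a strict step $A\subset A(u)$ of this chain. Remove from $u$ the greatest element of $A$ below it, and let $z\neq0$ be the least element of $A$ above what remains. A point $p$ of $A$ then extends with $u\mapsto0$ in all cases, and with $u\mapsto1$ exactly when $p(z)=1$. So $A(u)$ is presented over $A$ by $u\le z$. Consequently, $B$ is presented by $\kappa$ distinct generators $u_i$ and relations $u_i\le z_i$, where $z_i\ne0$ is a term in finitely many earlier generators.

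Say that $i$ \emph{depends} on the indices occurring in $z_i$. Define the height of $i$ as the least natural number exceeding their heights. Choose a countably infinite set $I_0$ of indices which is closed under dependence and contains every index whose height is shared by only countably many indices. Grouped by increasing height, the other indices form a finite or infinite sequence $I_1,I_2,\dots$ of uncountable sets.

Let $A_n\subset B$ be generated by the $u_i$ with $i\in I_0\cup\dots\cup I_n$. This set of indices is closed under dependence. So $A_n$ is presented by the corresponding relations, as is seen by sending the other generators to $0$. Thus $A_0$ is countably infinite, and
\[
A_{n+1}=A_n\langle(z_i)_{i\in I_{n+1}}\rangle.
\]
By property~\ref{p:sub}, $A_n$ is a basis of the Bayesian subalgebra $E_n\subset\ext B$ that it generates. Property~\ref{p:count} gives a basis $C_0\cong\Fr(I_0)$ of $E_0$. The main lemma then gives successive bases $C_{n+1}=C_n\otimes\Fr(I_{n+1})$ of $E_{n+1}$. Their union is a free Boolean algebra on $\kappa$ generators, and it is a basis of $\ext B$ by property~\ref{p:sub}.
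\end{proof}

Conversely, the extension does remember whether $B$ is projective.

\begin{property}\label{p:converse}
$B$ is projective if and only if the underlying Boolean algebra of $\ext B$ is projective.
\end{property}
\begin{proof}
Fix a complete derivation from $B$. By property~\ref{p:label}, any morphism defined on $B_\alpha$ extends to $B_{\alpha+1}$. So the identity of $B$ extends to a retraction $\ext B\to B$, and $B$ is projective if $\ext B$ is.

For the converse, recall that projectivity means that morphisms lift along surjections $\pi:C\to C'$. Let $(A,S)$ be a stage with $A$ projective, and let $f:A*x\to C'$. We claim that every lift of the restriction of $f$ to $A$ extends to a lift of $f$. We lift the labelling vertex by vertex. For this it suffices, given $\phi:A\to C'$ and $e\in C$ with $\pi(e)=\phi(x)$, to find a lift of $\phi$ that sends $x$ to $e$. Take any lift $\psi$, and take $\chi:A\to C$ with $\chi(x)=e$. The symmetric difference $d$ of $\psi(x)$ and $e$ satisfies $\pi(d)=0$. So
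\[
a\mapsto(\psi(a)\wedge\neg d)\vee(\chi(a)\wedge d)
\]
is the required lift.

Now assume that $B$ is projective. If all $B_\beta$ with $\beta<\alpha$ are projective, the claim lifts any morphism $B_\alpha\to C'$ step by step, starting from $B$. By induction, every $B_\alpha$ is projective, including the last one, $\ext B$.
\end{proof}

\subsection{Main theorem}\label{s:main}
\begin{proof}[Proof of theorem~\ref{th:main}]
The three conditions are sufficient by properties~\ref{p:exist}, \ref{p:finite} and~\ref{p:proj} respectively.

Assume $\ext B\cong\ext{B'}$. Then $B'$ is projective by property~\ref{p:converse}. The extension of an infinite algebra $A$ is not finitely generated. Indeed, finitely many of its elements are generated by a finite subalgebra $C\subset A$, and by lemma~\ref{l:closure} with $\gamma=0$, $C$ generates no further element of $A$. So $B$ and $B'$ are both finite or both infinite.

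If they are infinite, then $|B|=|\ext B|=|B'|$ by property~\ref{p:exist}. Suppose that they are finite. An algebra with one or two atoms is its own extension, and any other extension has more than four elements. If one of $B,B'$ has three atoms, so has the other, by property~\ref{p:three}. In the remaining case, both have at least four atoms.

The five extensions are thus those of the algebras with $1$, $2$, $3$ and $4$ atoms, and that of $\Fr(\Nset)$. The last assertion is in property~\ref{p:three}.
\end{proof}

\section{Application to Deterministic Bayesian Logic}\label{s:logic}
In this section, $B$ is any Boolean algebra with more than four elements. It need not be projective.

\subsection{Valid propositions}
A proposition of Deterministic Bayesian Logic (DBL) is a list $\lfloor X_1|\cdots|X_n\rfloor$ of terms. It is valid in a Bayesian algebra if every valuation gives the value $1$ to some $X_i$~\cite{dam}. Validity is thus a universal sentence. The differences found in theorem~\ref{th:main} cannot be expressed in this way.

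\begin{property}
$\ext B$ contains a copy of $\ext{\Fr(\Nset)}$, and these two algebras validate the same propositions of DBL.
\end{property}
\begin{proof}
Take a triad of $B$ with atoms $a,b,c$, and a complete derivation that begins with $a,b$. Put $g=T_aT_b$. From $a<\neg b$ we get $T_ba<b<\neg a$, and so $ga<a$. The elements $g^na$, $n\ge1$, decrease strictly, and they generate a countably infinite subalgebra $C\subset B_2$. The atom $\neg ga$ of $C$ is split both by $a$ and by $b$, so neither belongs to $C$. By lemma~\ref{l:closure}, $C$ is generic. By property~\ref{p:count}, it generates a copy of $\ext{\Fr(\Nset)}$.

Conversely, finitely many elements of $\ext B$ are generated by a finite subalgebra $F\subset B$. Since $F$ embeds in $\Fr(\Nset)$, properties~\ref{p:sub} and~\ref{p:exist} embed the Bayesian subalgebra generated by $F$ in $\ext{\Fr(\Nset)}$. So the two algebras satisfy the same universal sentences.
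\end{proof}

\subsection{Facts and logical independence}
Each basis of $\ext B$ is a possible choice of the facts. No proper element is a fact under all choices.

\begin{property}
The intersection of all bases of $\ext B$ is $\{0,1\}$.
\end{property}
\begin{proof}
Let $y\in B$ be proper. One of $y,\neg y$ is not an atom of $B$, so some proper $x\in B$ meets both. Property~\ref{p:move} with $K=\{0,x\}$ gives a basis in which $x$ is an atom. This basis does not contain $y$.
\end{proof}

On the other hand, some elements are facts under no choice. In~\cite{dam}, independence of $y$ from $x$ is expressed by the equation $[x]y=y$, and it is observed that this relation need not be symmetric. Between proper elements of $\ext B$, it never is.

\begin{property}
There is no infinite sequence $y_0,y_1,\dots$ of proper elements of $\ext B$ in which each $y_n$ is independent of $y_{n+1}$. In particular, independence has no cycles among proper elements. Moreover, if $x$ and $[x]z$ are proper, then $[x]z$ belongs to no basis.
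\end{property}
\begin{proof}
Take any basis, call it $B$, and take a complete derivation from it. Let $\rho(y)$ be the least $\alpha$ with $y\in B_\alpha$. Suppose that $x,y$ are proper and $[x]y=y$, and write $x=x_\alpha$. By~\eqref{e:mirror}, $T_xy=y$. If $y$ were in $B_\alpha$, lemma~\ref{l:tree}(b) would give $y\in\{x,\neg x\}$, and neither element is $T_x$-invariant. Hence $\rho(x)\le\alpha<\rho(y)$, which excludes an infinite sequence. By Ind, this inequality applies to $y=[x]z$, so $\rho([x]z)>0$.
\end{proof}

\section{Conclusion}\label{s:concl}
Dambreville's extension retains very little of a projective algebra of events. It records whether the algebra is finite with one, two, three or more atoms, and otherwise only its infinite cardinality. The cause is the identity $[\neg x][x]y=[x]y$, by which a factor of the algebra of facts can be moved to the other side of a cut without loss. With three atoms, the only such moves that change the basis are the flips, and the bases form a tree.

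For non-projective algebras, we have shown that the extension is never that of a projective algebra, but the isomorphism problem among them is not settled here. Two other questions remain open. The first is whether any two bases of the extension of four atoms are connected by the moves of property~\ref{p:move}. The second is whether the three countably infinite extensions, which satisfy the same universal sentences, have the same first-order theory.

\appendix
\small
\section{Proof of main lemma}\label{a:main}
Put $S=\Cut(E)$, and regard $E$ as the stage $(E,S)$. Let $\mathbf 1_I$ be the family indexed by $I$ whose members all equal $1$.

\paragraph{Changing the generators.}
For families $Y,Y'$ in $E$, write $Y\approx Y'$ if the $G_S$-algebras $E\langle Y\rangle$ and $E\langle Y'\rangle$ are isomorphic over $E$. This relation is compatible with arbitrary disjoint unions of families, which correspond to coproducts over $E$. It obeys two rules:
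\begin{itemize}
\item $(w\vee w')\approx(w,w')$ if $w\wedge w'=0$: replace the generator $u$ by $u\wedge w$ and $u\wedge w'$,
\item $(w)\approx(\neg w)$ if $w$ is proper: replace the generator $u$ by $t_wu$.
\end{itemize}
Since $E$ is infinite, it is atomless. So each $z\ne0$ is the join of two disjoint proper elements $w,w'$, and
\[
(z)\approx(w,w')\approx(\neg w,\neg w')\approx(\neg z,w',\neg w')\approx(\neg z,1).
\]
Moreover, for any $y\in E$, splitting and regrouping give
\[
(y,1,1,\dots)\approx(y,\neg y,y,\neg y,y,\dots)\approx(1,1,\dots).
\]
By the first identity, $Z$ is equivalent to the disjoint union of $(\neg z_i)_{i\in I}$ and $\mathbf 1_I$. As $I$ is infinite, $\mathbf 1_I$ can be divided into one infinite sequence for each $i\in I$. By the second identity, this sequence absorbs $\neg z_i$. Hence
\begin{equation}\label{e:swindle}
E\langle Z\rangle\cong E\langle\mathbf 1_I\rangle\quad\text{as $G_S$-algebras over }E.
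\end{equation}

\paragraph{Changing the basis.}
Let $F$ be any basis of $E$, let $Y$ be a family in $F$, and let $(x_\alpha)$ be a complete derivation from $F$. Each $F_\alpha$ is a retract of $F_\alpha\langle Y\rangle$, by sending the new generators to $0$. So $(F_\alpha\langle Y\rangle,S_\alpha)$ is a stage. Comparing presentations gives
\[
F_\alpha\langle Y\rangle*x_\alpha=(F_\alpha*x_\alpha)\langle Y\rangle=F_{\alpha+1}\langle Y\rangle,
\]
and shows that $F_\alpha\langle Y\rangle$ is the direct limit of its predecessors when $\alpha$ is a limit. By lemma~\ref{l:tree}, these stages form a chain of embeddings. It leads by free steps from $(F\langle Y\rangle,\emptyset)$ to $(E\langle Y\rangle,S)$.

Apply this first to $F=A$, which is a basis of $E$ by property~\ref{p:sub}, and to $Y=Z$. A complete derivation from $A$ is also a derivation from the basis $A\langle Z\rangle$ of $E'$, and as such it has free steps. So it ends at a substage of $E'$ which we may identify with $(E\langle Z\rangle,S)$.

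By~\eqref{e:swindle}, this substage is also $(E\langle\mathbf 1_I\rangle,S)$. Now take $F=C$ and $Y=\mathbf 1_I$. The substage contains $C\langle\mathbf 1_I\rangle=C\otimes\Fr(I)$, and is reached from it by a derivation with free steps. By property~\ref{p:change}, $C\otimes\Fr(I)$ is a basis of $E'$.\qed

\section{Proof of property~\ref{p:dam}}\label{a:dam}
\paragraph{The construction.}
For finite $B$, the algebra $\ext B$ of~\cite[Section~2.3]{dam} is the union of a chain of finite algebras $B=E_0\subset E_1\subset\cdots$. We describe it in terms of mirrors, omitting the steps that only define $[0]$ and $[1]$.

Step $n$ treats a cut $b_n$ of $E_n$. The mirror $T=T_{b_n}$ is already known on a subalgebra $D\subset E_n$. This is the algebra produced by the last treatment of the same cut, or $\{0,b_n,\neg b_n,1\}$ if there was none. The atoms of $E_{n+1}$ are the pairs $(\omega,\upsilon)$ of atoms of $E_n$ such that
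\[
\upsilon\le d\iff\omega\le Td\qquad\text{for all }d\in D.
\]
In the notation of~\cite{dam}, these are the pairs on opposite sides of $b_n$ that are not excluded by $Z_{n+1}$. The algebra $E_n$ is embedded through the first coordinate, and $T$ is extended by exchanging the coordinates. The cuts are scheduled so that all mirrors become total in the union.

Thus $E_{n+1}$ is the amalgamated free product of $E_n$ and $TE_n$ over $D$. If morphisms $f,f':E_n\to C$ satisfy $f'(d)=f(Td)$ on $D$, there is a unique morphism on $E_{n+1}$ that sends $y$ to $f(y)$ and $Ty$ to $f'(y)$ for all $y\in E_n$.

\paragraph{Finite case.}
Let $E$ be a Bayesian algebra with basis $B$, given by property~\ref{p:exist}. We construct successive stages $(A_n,R_n)$ of a derivation from $B$ in $E$, with repetitions allowed, and morphisms
\[
h_n:E_n\to A_n,\qquad \pi_n:A_n\to\ext B.
\]
Each morphism extends its predecessor, and the following conditions are maintained:
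\begin{itemize}
\item $\pi_nh_n$ is the inclusion, so that $h_n$ is injective,
\item $R_n=\{h_n(b_j):j<n\}$,
\item $\pi_n$ commutes with the mirrors at these cuts, and so does $h_n$ wherever the first $n$ steps have defined them.
\end{itemize}
Start with $A_0=B$ and the identity maps. At step $n$, put $x=h_n(b_n)$, which is proper. If the cut $b_n$ has been treated before, keep the stage and $\pi_n$. Otherwise $x\notin R_n$, because $h_n$ is injective. In that case take $A_{n+1}=A_n*x\subset E$, and extend $\pi_n$ by the presentation of $A_n*x$, letting $t_x$ act on $\ext B$ as $T_{b_n}$.

In both cases, the morphisms $f=h_n$ and $f'=T_xh_n$ satisfy the condition on $D$, and so they define $h_{n+1}$. The identities $h_{n+1}T=T_xh_{n+1}$ and $\pi_{n+1}h_{n+1}=\mathrm{id}$ hold on $E_n$ and on $TE_n$, hence on $E_{n+1}$.

The union of the $h_n$ is an injective Bayesian morphism $\ext B\to E$ that fixes $B$. It is onto because $B$ generates $E$.

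\paragraph{General case.}
For arbitrary $B$, the algebra $\ext B$ is defined in~\cite{dam} as the direct limit of the algebras $\ext F$, for finite subalgebras $F\subset B$, along the Bayesian morphisms that extend the inclusions. Let $E$ have basis $B$. By property~\ref{p:sub} and the finite case, each $F$ generates a copy of $\ext F$ in $E$. These copies form the same direct system, and their union is $E$.\qed

\end{document}
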